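# A Sharp Square-Variation Law for Euclidean No-Regret Learning, and a Stable Variance-Adapted Matrix Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers can be written as a sign update multiplied by a variance adaptation factor. In online linear optimization, the sign update alone fails because it is unstable. We determine how much stability any adaptation can provide. Our measure is the *square variation*: the largest sum of squared increments of the plays along any subsequence of rounds.

Consider a Euclidean convex set of diameter one, gradients of norm at most one, and $4/\sqrt T\le\varepsilon\le\varepsilon_0$ for an absolute constant $\varepsilon_0$. We prove that the least worst-case square variation compatible with regret $\varepsilon T$ is $\Theta(\log\frac1\varepsilon\log\log\frac1\varepsilon)$, in every dimension. The upper bound is nonconstructive and extends to every geometry with a strongly convex regularizer. Rules that ignore the order of past gradients need $\Omega(1/\varepsilon)$.

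Normalizing by the second moment of *momentum*, as DeVA (Song et al., 2026) does, avoids this barrier when it is applied at logarithmically many timescales. The resulting explicit matrix update has the regret of one-sided Shampoo on bounded gradients and polylogarithmic square variation. Its plays can exceed the comparator radius by a logarithmic factor. As a consequence of these bounds, one learner adapts, up to logarithms, to unknown memory lengths, anonymous delays and unknown mixing times.

## 1 Introduction

Adam can be read as a sign update damped by a signal-to-noise ratio (Balles & Hennig, 2018). Muon replaces the sign by the matrix sign and omits the damping (Jordan et al., 2024). Song et al. (2026) connect the two through the template

$$\text{update}=-\underbrace{\Gamma_t}_{\text{variance adaptation}}\cdot\underbrace{\operatorname{msign}(M_t)}_{\text{scale-invariant direction}}. \tag{1}$$

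Their DeVA algorithms build $\Gamma_t$ from second moments of the momentum $M_t$, whereas Adam uses raw gradients. Their convergence theorems set the momentum to zero and treat $\Gamma_t$ as a given predictable weight. They therefore leave open what the best choice of $\Gamma_t$ can achieve, and whether the departure from Adam matters.

Online learning makes these questions precise. There, the sign update is follow-the-leader (Jiang et al., 2026). It would have no regret if it could see one gradient ahead, so its regret comes entirely from its movement. The usual variance adaptation controls movement between *consecutive* rounds. Stale gradients, dependent samples and losses with memory instead charge for movement over longer lags, which may be unknown. A single quantity covers every lag:

$$Q(x)=\max_{t_0<t_1<\dots<t_k}\ \sum_{i=1}^k\|x_{t_i}-x_{t_{i-1}}\|^2. \tag{2}$$

*How small can $Q$ be on every input, if the regret must also be small on every input? Can an update of the form (1) come close?*

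A polynomial answer seems plausible. With regret $O(\sqrt T)$, a run of order $\sqrt T$ equal gradients should force the learner across its domain, and there is time for order $\sqrt T$ runs. This argument is correct for a large class of adaptive methods. The true answer is exponentially smaller (Table 1).

**Table 1.** Worst-case behavior for gradients and comparators in $[-1,1]$.

| Rule | Adaptation is based on | Regret | Square variation |
|---|---|---|---|
| Sign of the gradient sum | nothing | $\Theta(T)$ | $\Theta(T)$ |
| Any order-invariant rule (Proposition 3.2) | e.g., sums of squared gradients | if $O(\sqrt T)$ | $\Omega(\sqrt T)$ |
| **Algorithm 1** (Theorem 4.5) | second moments of momenta | $O(\sqrt T)$ | $O(\log^4T)$ |
| **Best possible** (Corollary 4.4) | posterior mean of the sign | $O(\sqrt T)$ | $\Theta(\log T\log\log T)$ |

We make three contributions.

*A sharp law.* Minimax regret under any compact convex constraint on the learner's path equals the worst-case cost of tracking a martingale under that constraint (Theorem 3.1). From this we obtain the trade-off between regret and square variation, with matching bounds on every Euclidean convex set (Theorems 4.2 and 4.3). We know of no earlier learner with $O(\sqrt T)$ regret and subpolynomial square variation on every input.

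*A role for the second moment of momentum.* No order-invariant preconditioning of the gradient sum reaches this regime (Proposition 3.2). A one-sided, multi-timescale variant of DeVA does, for vectors and matrices (Theorem 4.5). It retains the regret bound of Xie et al. (2025), An et al. (2025) and Jiang et al. (2026), while playing in a ball that is larger by a factor $O(\log T)$.

*Adaptation to unknown timescales.* For convex Lipschitz losses, the same learner handles memory, delays and dependent data without being told the relevant lags (Corollaries 4.6 and 4.7).

**Organization.** Section 2 fixes the setting. Section 3 develops the two constructions, and Section 4 states their guarantees. Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for a norm on $\mathbb R^d$ and $\|\cdot\|_*$ for its dual. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm nuc}$ are the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The matrix sign $\operatorname{msign}(G)$ is the polar factor of $G$. The horizon $T\ge2$ is known, and $J=\lceil\log_2T\rceil$.

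**Online linear optimization.** Let $K\subset\mathbb R^d$ be compact and convex, with diameter $\Delta>0$. An *input* is a sequence $g_1,\dots,g_T$ with $\|g_t\|_*\le1$. A *learner* chooses $x_t$ as a deterministic function of $g_1,\dots,g_{t-1}$. It is *proper* if $x_t\in K$ always. Its regret is

$$\operatorname{Reg}=\max_{u\in K}\sum_{t=1}^T\langle g_t,x_t-u\rangle .$$

Inputs can be padded with zeros, so a worst-case regret bound also holds on every prefix. The plays can serve as the iterates of an optimizer or as its updates (Cutkosky et al., 2023).

**Path constraints.** For $\mathcal C\subset(\mathbb R^d)^T$, let $\mathcal V(\mathcal C)$ be the infimum of the worst-case regret over learners whose path lies in $\mathcal C$ on every input. The usual minimax regret is $\mathcal V_T=\mathcal V(K^T)$. Since $\sqrt Q$ is a seminorm on paths, the constraint $Q(x)\le b$ is convex.

## 3 Methods

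Suppose first that the input has a known distribution, and let $u^\star$ be the best comparator in hindsight. On the unit spectral ball, $u^\star=-\operatorname{msign}(\sum_tG_t)$. Consider the posterior mean

$$y_t=\mathbb E[u^\star\mid g_1,\dots,g_t].$$

For scalars with nonzero sum, $y_t$ is a sign multiplied by $2p-1$, where $p$ is the probability that this sign is correct. This is the form of variance adaptation derived by Balles & Hennig (2018). The process $y$ is also a bounded martingale, so it rarely oscillates much. The next theorem removes the need for a distribution and gives a converse.

**Theorem 3.1 (Tracking formula).** *For every nonempty compact convex $\mathcal C\subset(\mathbb R^d)^T$,*

$$\mathcal V(\mathcal C)=\sup_y\ \min_x\ \mathbb E\sum_{t=1}^T\|x_t-y_t\|. \tag{3}$$

*The supremum is over $K$-valued martingales $(y_t)_{t=0}^T$ on finite filtered probability spaces. The minimum is over predictable processes whose paths all lie in $\mathcal C$. Some learner attains $\mathcal V(\mathcal C)$.*

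*Proof sketch.* Against a distribution, the expected regret equals $\mathbb E\sum_t\langle g_t,x_t-y_t\rangle$, and the minimax theorem gives one inequality. For the other, dualize the norms in (3). The optimal dual variables form a random input on which $y_T$ beats every admissible learner. The full proof is in Appendix B.1.

### 3.1 Connection to Adam

Call a learner *order-invariant* if each $x_t$ is a symmetric function of $g_1,\dots,g_{t-1}$. The function may depend on $t$ and $T$. This class includes the whitening updates

$$x_{t+1}=-\eta_t\Big(\sum_{s\le t}H(g_s)\Big)^{-1/2}\sum_{s\le t}g_s$$

for any curvature statistic $H$, with or without a final projection. It includes Adam's update with plain sums in place of moving averages, the dual-averaging forms of AdaGrad and Shampoo, and the FAML learner of Jiang et al. (2026).

**Proposition 3.2.** *Let $K=[-1,1]$. If an order-invariant learner has regret at most an integer $\rho\ge1$ on every input, then $Q(x)\ge\lfloor T/(14\rho)\rfloor-1$ on some input.*

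After rescaling, the bound applies to any $K$, by restricting the gradients to one direction as in Appendix C.2. Dependence on order is not sufficient by itself. On $\pm1$ inputs, projected AdaGrad has stepsize $\eta/\sqrt t$, and each run of $\lceil2\sqrt T/\eta\rceil$ equal signs drives it to an endpoint. For constant $\eta$, alternating runs give $Q=\Omega(\sqrt T)$.

### 3.2 Matrix Extension

Raw second moments cannot distinguish long runs of signs from rapidly alternating signs. Second moments of momentum can, if the momentum has the right timescale. We therefore keep one momentum at every dyadic timescale.

> **Algorithm 1: Multi-timescale variance adaptation**
>
> **Input:** radius $D$, damping $\delta>0$, horizon $T$.
>
> Set $\beta_j=1-2^{-j}$ for $1\le j\le J$. Initialize $S_0=M_0^j=X_1=0\in\mathbb R^{n\times m}$ and $V_0=\delta^2I_n$.
>
> For $t=1,\dots,T$:
>
> 1. Play $X_t$ and receive $G_t$.
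> 2. Set $S_t=S_{t-1}+G_t$, and $M_t^j=\beta_jM_{t-1}^j+G_t$ for each $j$.
> 3. Set $P_t=\frac12S_t+\frac1{2J}\sum_jM_t^j$.
> 4. Set $V_t=V_{t-1}+G_tG_t^\top+\frac1{2J}\sum_j(1-\beta_j^2)M_t^j(M_t^j)^\top$.
> 5. Set $X_{t+1}=-\sqrt2D\,V_t^{-1/2}P_t$.

The update has the form (1), with the factor acting on the left:

$$X_{t+1}=-\sqrt2D\,\underbrace{V_t^{-1/2}(P_tP_t^\top)^{1/2}}_{\text{variance adaptation}}\operatorname{msign}(P_t).$$

Lines 3 and 4 work together. Long runs enlarge $V_t$ and slow the learner down, which by itself would cost regret. The momenta in $P_t$ earn enough on the same runs to pay that cost.

### 3.3 Practical Implementation

Algorithm 1 stores $J+1$ gradient-sized buffers and one $n\times n$ matrix. A round uses $O(Jn^2m)$ arithmetic operations and one inverse square root. Diagonal inputs give a coordinate-wise method, and $n=1$ gives a Euclidean one.

The Euclidean method can be made proper on any $K$ inside the ball of radius $D$, by the reduction of Cutkosky & Orabona (2018). Play the projection $\Pi_KX_t$, and feed back $\tilde g_t=g_t+\|g_t\|\nu_t$. Here $\nu_t$ is the unit vector along $X_t-\Pi_KX_t$, or zero if $X_t\in K$. For $u\in K$ we have $\langle\nu_t,X_t-u\rangle\ge\|X_t-\Pi_KX_t\|$, so

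$$\langle g_t,\Pi_KX_t-u\rangle\le\langle\tilde g_t,X_t-u\rangle.$$

The gradient norm at most doubles, and projection does not increase $Q$.

## 4 Analysis

### 4.1 The optimal trade-off

**Assumption 4.1.** There is a function $\psi:K\to[0,R^2]$ that is 1-strongly convex. That is, for $x,y\in K$ and $\lambda\in[0,1]$,

$$\psi(\lambda x+(1-\lambda)y)\le\lambda\psi(x)+(1-\lambda)\psi(y)-\tfrac12\lambda(1-\lambda)\|x-y\|^2 .$$

This is the standard assumption for mirror descent. One can take $R^2=\Delta^2/2$ for a Euclidean norm, and $R^2=\log d$ for the simplex with the $\ell_1$ norm.

**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, for every $\varepsilon\in(0,1/16]$ there is a proper learner such that, on every input,*

$$\operatorname{Reg}\le2\mathcal V_T+4\varepsilon RT,\qquad Q(x)\le CR^2\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon .$$

*Here $C$ is an absolute constant, and $\mathcal V_T\le R\sqrt{2T}$.*

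**Theorem 4.3 (Lower bound).** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds for every norm, every $K$ and every $\varepsilon\in(0,\varepsilon_0]$. If a learner, proper or not, has regret at most $\varepsilon\Delta T$ on every input, then on some input*

$$Q(x)\ge c\Delta^2\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon .$$

We may assume $\varepsilon_0\le1/16$. Combining Theorem 4.3 with Theorem 4.2 at $\varepsilon/8$ gives the law.

**Corollary 4.4.** *Let the norm be Euclidean, and let $4/\sqrt T\le\varepsilon\le\varepsilon_0$. Among learners with worst-case regret at most $\varepsilon\Delta T$, the least worst-case square variation is*

$$\Theta\big(\Delta^2\log\tfrac1\varepsilon\,\log\log\tfrac1\varepsilon\big),$$

*with absolute constants. For regret $4\Delta\sqrt T$ and large $T$, it is $\Theta(\Delta^2\log T\log\log T)$.*

The two factors have different sources. With probability $\varepsilon$, a bounded martingale can cross its domain order $\log\frac1\varepsilon$ times. During each crossing, the best subsequence in (2) selects unusually fast fluctuations from order $\log\frac1\varepsilon$ scales, which gains an iterated logarithm. Formula (3) shows that a learner cannot avoid either effect.

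### 4.2 Guarantee for the matrix update

**Theorem 4.5.** *Run Algorithm 1 on arbitrary matrices $G_1,\dots,G_T$, and put*

$$\ell=7(J+1)\Big(2+\ln\Big(1+\frac2\delta\sum_t\|G_t\|_{\rm op}\Big)\Big).$$

*The following hold for every $U$ with $\|U\|_{\rm op}\le D$.*

*(a) $\sum_t\langle G_t,X_{t+1}-U\rangle\le Dn\delta$.*

*(b) If $\|G_t\|_{\rm op}\le\delta$ for all $t$, then*

$$\sum_t\langle G_t,X_t-U\rangle\le Dn\delta+4D\operatorname{Tr}\Big[\Big(\sum_tG_tG_t^\top\Big)^{1/2}\Big].$$

*(c) Every play satisfies $\|X_t\|_{\rm op}\le8(J+1)D$. For all $1\le t_0<\dots<t_k\le T+1$,*

$$\sum_i(X_{t_i}-X_{t_{i-1}})(X_{t_i}-X_{t_{i-1}})^\top\preceq\ell^2D^2I_n .$$

Part (b) is the regret bound of one-sided Shampoo, with no logarithmic loss. Part (c) bounds the square variation in every row direction at once, with no explicit dependence on the dimensions.

### 4.3 Memory, delays and dependent data

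**Corollary 4.6.** *Suppose a proper learner has $\operatorname{Reg}\le\rho$ and $Q\le b$ on every input. It gives the following guarantees without knowing $h_t$, $d_t$ or $\phi$. In (i) and (iii), it is fed subgradients of dual norm at most one.*

*(i) Memory. Let the loss in round $t$ be $F_t(x_{t-h_t},\dots,x_t)$, where $0\le h_t<t$. Suppose that $f_t(x)=F_t(x,\dots,x)$ is convex, and that the loss differs from $f_t(x_t)$ by at most $\max_{i\le h_t}\|x_{t-i}-x_t\|$. With feedback from $f_t$, the total loss exceeds $\inf_{u\in K}\sum_tf_t(u)$ by at most*

$$\rho+\sqrt{2(J+1)\,b\textstyle\sum_th_t}.$$

*(ii) Anonymous delays. Suppose $g_t$ arrives at the end of round $t+d_t$, and only the sum of each round's arrivals is observed. If that sum is fed to the learner in pieces of dual norm at most one, as in Appendix C.4, the regret is at most*

$$\rho+\sqrt{2(J+1)\,b\textstyle\sum_t(1+d_t)}.$$

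*(iii) Dependent data. Let each $F(\cdot,z)$ be convex and 1-Lipschitz, and let $f=\mathbb E_{z\sim\pi}F(\cdot,z)$. For a data process $(z_t)$ on a countable space, put $\phi(\tau)=\sup_{s\ge0}\mathbb E\,\mathrm{TV}(\mathrm{Law}(z_{s+\tau}\mid z_1,\dots,z_s),\pi)$. With feedback from $F(\cdot,z_t)$, the average play $\bar x$ satisfies*

$$\mathbb Ef(\bar x)-\min_Kf\le\frac\rho T+\min_{1\le\tau\le T}\Big\{\sqrt{\frac{b\tau}T}+2\Delta\Big(\frac\tau T+\phi(\tau)\Big)\Big\}.$$

Take Theorem 4.2 with $\varepsilon=1/(16\sqrt T)$. Up to logarithms, the three bounds become $R\sqrt{T+\sum h_t}$, $R\sqrt{T+\sum d_t}$ and, for a Markov chain, $R\sqrt{\tau_{\rm mix}/T}$. In Euclidean space, the last two match the lower bounds for a *known* constant delay and a *known* mixing time (Weinberger & Ordentlich, 2002; Duchi et al., 2012).

Algorithm 1 also keeps its data dependence under delays.

**Corollary 4.7.** *Let arbitrary gradients $A_t\in\mathbb R^{n\times m}$ have delays $d_t\le T-t$. Run Algorithm 1 on $G_r=\sum_{t:\,t+d_t=r}A_t$. For $\|U\|_{\rm op}\le D$,*

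$$\sum_t\langle A_t,X_t-U\rangle\le Dn\delta+\sqrt{2(J+1)}\,\ell D\operatorname{Tr}\Big[\Big(\sum_t(1+d_t)A_tA_t^\top\Big)^{1/2}\Big].$$

**Remark 4.8 (Scope).** The learner of Theorem 4.2 comes from a minimax argument. We do not have an efficient learner with the exact rate. Algorithm 1 is efficient, but it loses further logarithms and is improper on the spectral ball. It uses DeVA's normalization principle in a one-sided, undiscounted form. We make no claim about the single-momentum implementation of Song et al. or about empirical performance.

# Appendix

## A Related Work

**Adaptive matrix methods.** The regret expression in Theorem 4.5(b) is due to Xie et al. (2025) and An et al. (2025). Jiang et al. (2026) attain it without projections. Kovalev (2026) removes the need to tune the damping and controls squared movement between consecutive rounds. The rule analyzed in these last two works is order-invariant, so Proposition 3.2 applies to it. Second moments of momentum also appear in AdaMomentum (Wang et al., 2021). Mixtures of momenta appear in Lucas et al. (2019) and Pagliardini et al. (2025). Slowing down after accumulating negative regret is the idea behind cautious optimism (Soleymani et al., 2025).

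**Stability in online learning.** Switching budgets (Altschuler & Talwar, 2018) and movement costs concern consecutive plays. Reductions to stability are known for memory (Anava et al., 2013), dependent data (Agarwal & Duchi, 2013) and delays (Qiu et al., 2026). Corollary 4.6 follows their pattern. The delay reduction of Qiu et al. uses the number of outstanding gradients, and Jacobsen et al. (2026) assume known memory lengths. Dorfman & Levy (2022) already adapt to an unknown Markov mixing time in Euclidean space, using randomized multilevel batches. Here all three guarantees follow from one deterministic property of the path.

**Duality.** Theorem 3.1 extends, to hard path constraints, the link between repeated games and the variation of posterior martingales (Mertens & Zamir, 1977; De Meyer, 1996). Passing from Bayesian to adversarial regret is a standard technique (Abernethy et al., 2009; Bubeck et al., 2015). Rakhlin & Sridharan (2017) relate regret bounds to tail bounds for martingales of gradients. Our martingales take values in the decision set.

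**Variation of martingales.** Lépingle (1976) and Pisier & Xu (1988) bound the $p$-variation for $p>2$. The iterated logarithm at $p=2$ is due to Taylor (1972) for Brownian motion. We use the random-walk theorem of Lewko & Lewko (2015). Our upper bound combines the usual exit-time decomposition with chaining in the style of Barlow & Bass (1989). Inequality (8) below says that $V$ is a matrix-valued *control* for $P$, in the sense of Lyons (1998).

## B Proofs for Section 3

### B.1 Proof for Theorem 3.1

Let $v$ be the right side of (3).

*Upper bound.* Fix a finite set $\Omega$ of inputs, filtered by prefixes. The predictable processes on $\Omega$ with paths in $\mathcal C$ form a nonempty compact convex set. Regret on each input is affine in the process. The minimax theorem gives

$$\min_x\max_{g\in\Omega}\operatorname{Reg}=\max_\mu\min_x\mathbb E_\mu\operatorname{Reg}.$$

Let $\mu$ have full support. Choose a best comparator $u^\star(g)$ for each input, and put $y_t=\mathbb E_\mu[u^\star\mid g_1,\dots,g_t]$. This is a $K$-valued martingale, and

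$$\mathbb E_\mu\operatorname{Reg}=\mathbb E_\mu\sum_t\langle g_t,x_t-y_t\rangle\le\mathbb E_\mu\sum_t\|x_t-y_t\|.$$

Thus $\min_x\mathbb E_\mu\operatorname{Reg}\le v$. By continuity this holds for every $\mu$. Hence some learner has path in $\mathcal C$ and regret at most $v$ on all of $\Omega$.

To handle all inputs, take a compact ball containing every point of every path in $\mathcal C$. Learners with values in this ball form a compact product space. For each input, the two requirements define a closed subset of that space. These subsets have the finite intersection property, so some learner belongs to all of them.

*Lower bound.* Fix a martingale $y$, and let $g$ range over adapted processes with $\|g_t\|_*\le1$. The minimax theorem gives

$$\min_x\mathbb E\sum_t\|x_t-y_t\|=\max_g\min_x\mathbb E\sum_t\langle g_t,x_t-y_t\rangle .$$

Feed a maximizing $g$ to any learner with paths in $\mathcal C$. Its plays are predictable. Since $\mathbb E\langle g_t,y_t\rangle=\mathbb E\langle g_t,y_T\rangle$ and $y_T\in K$, its expected regret is at least the displayed value. ∎

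### B.2 Proof for Proposition 3.2

On $\pm1$ inputs, order invariance gives $x_{t+1}=\varphi(t,s_t)$, where $s_t=\sum_{r\le t}g_r$. The regret on a prefix is the learner's loss plus $|s_t|$.

Choose $g_t=\operatorname{sign}(x_t)$, with $\operatorname{sign}(0)=1$, through some time $a\le T-4\rho$. The loss is nonnegative, so $|s_a|\le\rho$. Append $4\rho$ copies of a sign $\varsigma$. The sum then has absolute value at least $3\rho$, so the loss on the appended run is at most $-2\rho$. Hence there is a reachable pair $(t,s)$ with

$$a\le t<a+4\rho,\qquad|s|\le5\rho,\qquad\varsigma\,\varphi(t,s)\le-\tfrac12 .$$

Choose such a pair for $a=14\rho i$ and $\varsigma=(-1)^i$, for each $0\le i<\lfloor T/(14\rho)\rfloor$. Consecutive pairs are more than $10\rho$ apart in time and at most $10\rho$ apart in position. All satisfy $s\equiv t\pmod2$. A single $\pm1$ input therefore visits them all, and consecutive selected plays differ by at least one. ∎

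## C Proofs for Section 4

### C.1 Proof for Theorem 4.2

Assumption 4.1 with $\lambda=1/2$ gives $\Delta^2\le8R^2$. Next apply the assumption to a finitely valued random point $Y\in K$ and its mean. Take expectations, use Jensen's inequality on the left, divide by $\lambda$, and let $\lambda\to0$. This gives

$$\mathbb E\|Y-\mathbb EY\|^2\le2\big(\mathbb E\psi(Y)-\psi(\mathbb EY)\big).$$

Fix a $K$-valued martingale $y$ as in Theorem 3.1, and define two nondecreasing clocks:

$$\Lambda_t=\sum_{s\le t}\mathbb E_{s-1}[\psi(y_s)-\psi(y_{s-1})],\qquad B_t=\Lambda_t+\sum_{s\le t}\|y_s-y_{s-1}\|^2 .$$

For stopping times $\sigma\le\tau\le T$, optional stopping gives

$$\mathbb E_\sigma\|y_\tau-y_\sigma\|^2\le2\,\mathbb E_\sigma[\Lambda_\tau-\Lambda_\sigma]. \tag{4}$$

We have $\mathbb E\Lambda_T\le R^2$, and hence $\mathbb EB_T\le3R^2$. Taking $x_t=y_{t-1}$ in (3) and using Cauchy–Schwarz proves $\mathcal V_T\le R\sqrt{2T}$.

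An *$r$-step from $\sigma$* ends at the first time $e>\sigma$ with $\|y_e-y_\sigma\|\ge r$. It is *complete* if such an $e\le T$ exists.

**Step 1: fast steps are rare.** For $a>0$,

$$\Pr\nolimits_\sigma(\text{the step is complete and }\Lambda_e-\Lambda_\sigma\le a)\le2a/r^2. \tag{5}$$

Indeed, the last time $t\le T$ with $\Lambda_t-\Lambda_\sigma\le a$ is a stopping time, because $\Lambda$ is predictable and nondecreasing. Apply (4) at the minimum of this time and $e$, and then use Markov's inequality.

Fix an integer $k\ge1$. Call a complete $r$-step *fast* if $B_e-B_\sigma\le a$, where now $a=r^2/(256k)$. We claim that

$$\Pr\nolimits_\sigma(\text{the step is fast})\le2^{-k}. \tag{6}$$

Run successive $r/(2k)$-steps from $\sigma$. Each moves at most $r/(2k)$ plus the norm of its last jump. Suppose that the $r$-step is fast and that fewer than $k$ small steps are complete by time $e$. Cauchy–Schwarz on their last jumps gives

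$$\|y_e-y_\sigma\|\le r/2+\sqrt{ka}<r,$$

a contradiction. So the first $k$ small steps are complete by time $e$. At least $k/2$ of them have $\Lambda$-increment at most $2a/k$. By (5), each such event has conditional probability at most $16ak/r^2=1/16$. A union bound over subsets gives $2^k16^{-k/2}=2^{-k}$, which is (6).

**Step 2: an expectation bound.** Define $Q_\varepsilon(y)$ as in (2), counting only increments of norm at least $\varepsilon R$. Put

$$L=\lceil3+\log_2(1/\varepsilon)\rceil,\qquad k=\lceil\log_2L\rceil.$$

For each radius $r=2^{-j}R$ with $0\le j<L$, run successive $r$-steps from time zero. By (4), the expected number of complete steps is at most $2R^2/r^2$. So the expected number started is at most $3R^2/r^2$. Let $F$ be the sum of $r^2$ over all fast steps at all radii. By (6),

$$\mathbb EF\le3R^2L2^{-k}\le3R^2 .$$

Consider an increment $\xi=\|y_t-y_s\|\ge\varepsilon R$ with $s<t$. One of our radii satisfies $\xi/8<r\le\xi/4$. If some jump in $(s,t]$ has norm at least $r$, then $\xi^2\le64(B_t-B_s)$.

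Otherwise, $[s,t]$ contains a complete $r$-step. To see this, let $\tau_i$ be the endpoints of the steps, with $\tau_i\le s<\tau_{i+1}$. If $\tau_{i+1}>t$, then $\xi<2r$. If $\tau_{i+1}\le t<\tau_{i+2}$, then $\xi<r+2r+r$. Both contradict $\xi\ge4r$.

If the contained step is fast, charge $\xi^2\le64r^2$ to it. If not, then $\xi^2\le64\cdot256k(B_t-B_s)$. Nonoverlapping intervals contain distinct steps, so

$$Q_\varepsilon(y)\le64(256kB_T+F),\qquad \mathbb EQ_\varepsilon(y)\le q:=64(768k+3)R^2 .$$

**Step 3: a tail bound.** Set $\sigma_0=0$. Let $\sigma_{i+1}$ be the first $t$ at which the path on $[\sigma_i,t]$ has $Q_\varepsilon>2q$. Step 2 applies conditionally at $\sigma_i$. By Markov's inequality, $\Pr(\sigma_N\le T)\le2^{-N}$.

If $\sigma_N>T$, the time axis splits into at most $N$ pieces $[\sigma_i,\sigma_{i+1})$, each with $Q_\varepsilon\le2q$. Along any subsequence, at most $N-1$ increments join different pieces. Each contributes at most $8R^2$. With $N=\lceil\log_2(1/\varepsilon)\rceil$, we get

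$$\Pr(Q_\varepsilon(y)>b/2)\le\varepsilon,\qquad b:=2N(2q+8R^2). \tag{7}$$

The number $b$ does not depend on $y$, and $b\le CR^2\log\frac1\varepsilon\log\log\frac1\varepsilon$.

**Step 4: tracking.** Run successive $\varepsilon R$-steps from time zero. Let $z_t$ be the value of $y$ at the latest endpoint up to time $t$, so $\|z_t-y_t\|<\varepsilon R$.

If $z$ moves $N'$ times, then $N'\varepsilon^2R^2\le Q_\varepsilon(y)$. Along any subsequence, increments of $z$ of norm below $\varepsilon R$ contribute at most $N'\varepsilon^2R^2$. The others contribute at most $Q_\varepsilon(y)$. Hence $Q(z)\le2Q_\varepsilon(y)$.

Play $x_t=z_{t-1}$ until doing so would violate $Q(x)\le b$, and stay fixed afterwards. This process is predictable and $K$-valued. By (7), it freezes with probability at most $\varepsilon$. Therefore

$$\mathbb E\sum_t\|x_t-y_t\|\le\mathbb E\sum_t\|y_t-y_{t-1}\|+\varepsilon RT+\varepsilon\Delta T .$$

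For every predictable $x'$, conditional Jensen gives $\mathbb E\|x'_t-y_{t-1}\|\le\mathbb E\|x'_t-y_t\|$. The triangle inequality and (3) then bound the first term on the right by $2\mathcal V_T$. Also, $R+\Delta\le4R$. Apply Theorem 3.1 with $\mathcal C=\{x\in K^T:Q(x)\le b\}$. ∎

### C.2 Proof for Theorem 4.3

Choose a functional of dual norm one that maps $K$ onto an interval of length $\Delta$. Restrict the gradients to multiples of this functional, apply it to the plays, and rescale the interval to $[-1,1]$. After replacing $2\varepsilon$ by $\varepsilon$, it suffices to treat $K=[-1,1]$ with regret at most $\varepsilon T$. Every learner has worst-case regret at least one, so $T\ge1/\varepsilon$.

We use the following special case of the main theorem of Lewko & Lewko (2015).

> If $(s_i)$ is a simple symmetric random walk, then $Q(s_0,\dots,s_N)/(2N\ln\ln N)\to1$ almost surely.

Set

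$$N=\lfloor\varepsilon^{-1/8}\rfloor^2,\qquad k=\lfloor\tfrac18\log_2(1/\varepsilon)\rfloor.$$

Let $w_0=0,w_1,\dots,w_{kN}$ be a symmetric walk with step $1/(8\sqrt N)$, absorbed at $\pm1$. It is a $K$-valued martingale, since $8\sqrt N$ is an integer.

Split the underlying signs into $k$ epochs of length $N$. Call an epoch *good* if the unabsorbed walk driven by its signs has three properties:

1. Its displacement from the start of the epoch stays below $1/2$ in absolute value.
2. The product of its net displacement and its starting position is nonpositive.
3. Its square variation is at least $(\ln\ln N)/64$.

Given the past, the first property fails with probability at most $1/16$, by Kolmogorov's inequality. The second holds with probability at least $1/2$. For small $\varepsilon_0$, the third fails with probability at most $1/16$, by the cited theorem.

Hence all epochs are good with probability at least $4^{-k}$. On this event, each epoch starts in $[-1/2,1/2]$, absorption never occurs, and $Q(w)\ge k(\ln\ln N)/64$.

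Form a martingale $y$ by holding each of $w_0,\dots,w_{kN}$ for $H=\lfloor T/(kN+1)\rfloor$ rounds, and holding the last value until time $T$. Let $x$ be any path with $Q(x)\le b$. In block $i$, choose the round with the smallest error $e_i=|x_t-w_i|$. Since $\sqrt Q$ is a seminorm,

$$\sqrt{Q(w)}\le\sqrt b+2\sum_ie_i\le\sqrt b+\frac2H\sum_t|x_t-y_t| .$$

Now suppose the learner has $Q\le b$ on every input. The paths that start at its first play and have $Q\le b$ form a compact convex set. Theorem 3.1 gives

$$\varepsilon T\ge\frac H2\,4^{-k}\Big(\frac{\sqrt{k\ln\ln N}}8-\sqrt b\Big).$$

For small $\varepsilon_0$ we have $H\ge T/(4kN)$, and thus $\frac H24^{-k}\ge T\sqrt\varepsilon/(8k)\ge\varepsilon T$. It follows that $\sqrt b\ge\sqrt{k\ln\ln N}/8-1$, which is the claimed bound. ∎

### C.3 Proof for Theorem 4.5

Put $P_0=0$.

**Parts (a) and (b).** Any buffer $M_t=\beta M_{t-1}+G_t$ with $\beta\in[1/2,1]$ satisfies the following identities, where $N_t=M_tM_t^\top$:

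$$\begin{aligned}
M_tG_t^\top+G_tM_t^\top&=G_tG_t^\top+(1-\beta^2)N_t+\beta^2(N_t-N_{t-1}),\\
M_{t-1}G_t^\top+G_tM_{t-1}^\top&=\beta^{-1}\big[(1-\beta^2)N_t-G_tG_t^\top\big]+\beta(N_t-N_{t-1}).
\end{aligned}$$

Average these with the weights that define $P_t$, treating $S_t$ as the buffer with $\beta=1$. The weighted average of $\beta^{-1}$ is at most $3/2$. Consequently, both

$$Z_t=P_tG_t^\top+G_tP_t^\top\quad\text{and}\quad Z_t=P_{t-1}G_t^\top+G_tP_{t-1}^\top+\tfrac52G_tG_t^\top$$

satisfy, for every $r$,

$$\sum_{t\le r}Z_t\succeq V_r-V_0+\tfrac12S_rS_r^\top\succeq0.$$

For any $W_1\succeq\dots\succeq W_T\succeq V_T^{-1/2}$, summation by parts now gives

$$\sum_t\operatorname{Tr}(W_tZ_t)\ge\operatorname{Tr}V_T^{1/2}-n\delta+\tfrac12\operatorname{Tr}(S_T^\top V_T^{-1/2}S_T)\ge\sqrt2\|S_T\|_{\rm nuc}-n\delta .$$

The last step uses $\|S_T\|_{\rm nuc}\le\|V_T^{1/4}\|_F\|V_T^{-1/4}S_T\|_F$.

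The matrices $V_t^{-1/2}$ decrease in $t$. Take the first choice of $Z_t$ with $W_t=V_t^{-1/2}$. Then

$$\sum_t\langle G_t,X_{t+1}\rangle\le-D\|S_T\|_{\rm nuc}+Dn\delta/\sqrt2,$$

which proves (a).

For (b), take the second choice with $W_t=V_{t-1}^{-1/2}$. The same bound holds for $\sum_t\langle G_t,X_t\rangle$, with the extra term

$$\frac{5D}{2\sqrt2}\sum_t\operatorname{Tr}(V_{t-1}^{-1/2}G_tG_t^\top).$$

The hypothesis gives $V_{t-1}\succeq\Sigma_t:=\sum_{s\le t}G_sG_s^\top$. By concavity of $\Sigma\mapsto\operatorname{Tr}\Sigma^{1/2}$, each summand is at most $2(\operatorname{Tr}\Sigma_t^{1/2}-\operatorname{Tr}\Sigma_{t-1}^{1/2})$. For singular $\Sigma_t$, add $\gamma I$ to all three matrices and let $\gamma\to0$. Telescoping proves (b), since $5/\sqrt2<4$.

**Part (c), Step 1: $V$ controls the increments of $P$.** With $\kappa=5(J+1)$, we claim that

$$(P_t-P_s)(P_t-P_s)^\top\preceq\kappa^2(V_t-V_s)\qquad(0\le s<t\le T). \tag{8}$$

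Fix unit vectors $u\in\mathbb R^n$ and $z\in\mathbb R^m$. Write $m_r^0=g_r=u^\top G_rz$ and $m_r^j=u^\top M_r^jz$. For $0\le j\le J$, put $\alpha_j=2^{-j}$ and $e_j=(\alpha_j\sum_{r=s+1}^t(m_r^j)^2)^{1/2}$. Since $1-\beta_j^2\ge\frac32\alpha_j$ for $j\ge1$,

$$u^\top(V_t-V_s)u\ge e_0^2+\frac3{4J}\sum_{j=1}^Je_j^2. \tag{9}$$

For $j\ge1$, the first increment satisfies

$$|m_{s+1}^j-m_s^j|=\beta_j^{-1}|g_{s+1}-\alpha_jm_{s+1}^j|\le2e_0+\sqrt2e_j .$$

On $[s+1,t]$, write $m^j=g+\sum_{i=1}^jd^i$, where $d^i=m^i-m^{i-1}$. We have $|g_t-g_{s+1}|\le\sqrt2e_0$ and

$$d_r^i-d_{r-1}^i=\alpha_{i-1}m_{r-1}^{i-1}-\alpha_im_{r-1}^i .$$

On this interval, the $\ell_2$ norm of $d^i$ is at most $\alpha_i^{-1/2}(e_i+e_{i-1}/\sqrt2)$. The $\ell_2$ norm of its successive differences is at most $\alpha_i^{1/2}(e_i+\sqrt2e_{i-1})$.

The function $h(a)=a|a|$ satisfies

$$\tfrac12(a-a')^2\le|h(a)-h(a')|\le(|a|+|a'|)|a-a'|.$$

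Telescoping $h(d_r^i)$ and applying Cauchy–Schwarz gives

$$(d_t^i-d_{s+1}^i)^2\le4\big(e_i+e_{i-1}/\sqrt2\big)\big(e_i+\sqrt2e_{i-1}\big)\le\big(2e_i+\tfrac3{\sqrt2}e_{i-1}\big)^2 .$$

Adding these estimates yields

$$|m_t^j-m_s^j|\le6e_0+4.2\sum_{i=1}^Je_i. \tag{10}$$

The same bound holds for $u^\top(S_t-S_s)z$. Its first increment is at most $e_0$. After that, $u^\top S_rz-m_r^J$ has increments $\alpha_Jm_{r-1}^J$, whose absolute values sum to at most $\sqrt{\alpha_JT}e_J\le e_J$. These two terms replace $2e_0+\sqrt2e_J$ in the estimate for $m^J$.

Since $P$ is a convex combination of the buffers, (10) also bounds $|u^\top(P_t-P_s)z|$. By Cauchy–Schwarz and (9), the square of this quantity is at most

$$(36+23.52J^2)\,u^\top(V_t-V_s)u\le\kappa^2u^\top(V_t-V_s)u.$$

Maximizing over $z$ proves (8). Taking $s=0$ gives $\|X_{t+1}\|_{\rm op}\le\sqrt2\kappa D\le8(J+1)D$.

**Part (c), Step 2: normalization.** For $\lambda>0$, let $\Psi_t=(V_t+\lambda^2I)^{-1}$. For $s<t$, write

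$$E:=\Psi_tP_t-\Psi_sP_s=\Psi_t(P_t-P_s)-(\Psi_s-\Psi_t)P_s .$$

Apply (8) on $[s,t]$ and on $[0,s]$. This gives

$$EE^\top\preceq2\kappa^2\big[\Psi_t(\Psi_t^{-1}-\Psi_s^{-1})\Psi_t+(\Psi_s-\Psi_t)\Psi_s^{-1}(\Psi_s-\Psi_t)\big]=2\kappa^2(\Psi_s-\Psi_t).$$

The right side telescopes along any subsequence. Put $\nu=\|V_T\|_{\rm op}^{1/2}$. The horizontal concatenation of the increments of $\Psi_tP_t$ then has spectral norm at most

$$\sqrt2\kappa\Big(\frac1{\delta^2+\lambda^2}-\frac1{\nu^2+\lambda^2}\Big)^{1/2}\le\sqrt2\kappa\min\Big\{\frac1\delta,\frac1\lambda,\frac\nu{\lambda^2}\Big\}.$$

Integrate this bound using $V_t^{-1/2}=\frac2\pi\int_0^\infty\Psi_t\,d\lambda$. The concatenated increments of $X$ have spectral norm at most $\frac4\pi\kappa D(2+\ln(\nu/\delta))$.

Finally, Young's convolution inequality gives

$$(1-\beta_j^2)\sum_t\|M_t^j\|_{\rm op}^2\le\Big(\sum_t\|G_t\|_{\rm op}\Big)^2.$$

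Hence $\nu\le\delta+2\sum_t\|G_t\|_{\rm op}$. Since $20/\pi<7$, part (c) follows. ∎

### C.4 Proofs for Corollaries 4.6 and 4.7

**A lag inequality.** For $t$ in a subset of $\{1,\dots,T\}$, let $\xi_t$ be the increment of the path across an index interval $I_t$, and let $h_t\in\{1,\dots,T\}$. Suppose that $I_s$ and $I_t$ share at most an endpoint whenever $|t-s|\ge\max(h_s,h_t)$. Then

$$\sum_t\frac{\|\xi_t\|^2}{h_t}\le2(J+1)Q(x). \tag{11}$$

To prove this, group the rounds by the integer $0\le k\le J$ with $2^{k-1}<h_t\le2^k$, and then by $t\bmod2^k$. Intervals within a group do not overlap, so each group contributes at most $2^{1-k}Q(x)$. There are $2^k$ groups for each $k$. The same argument with Theorem 4.5(c) gives

$$\sum_th_t^{-1}\xi_t\xi_t^\top\preceq2(J+1)\ell^2D^2I. \tag{12}$$

**Corollary 4.6(i).** The regret on the convex losses $f_t$ is at most $\rho$. For each $t$ with $h_t\ge1$, let $I_t=[t-i,t]$, where $i\le h_t$ maximizes $\|x_{t-i}-x_t\|$. The remaining loss is at most $\sum_t\|\xi_t\|$. Apply (11) and Cauchy–Schwarz.

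**Corollary 4.6(ii).** Truncating the delays so that $t+d_t\le T$ changes no play. Let $\hat g_r$ be the sum that arrives in round $r$. Feed it to the learner in $\lceil\|\hat g_r\|_*\rceil$ equal pieces, one per internal round. The number of pieces is at most the number of gradients in the sum, so there are at most $T$ internal rounds.

In real round $t$, play $x_{v(t)}$, where $v(t)$ is one plus the number of internal rounds completed so far. Let $\hat x_r$ be the average internal play on the pieces of $\hat g_r$. If $\hat g_r=0$, let $\hat x_r=x_{v(r)}$. Then

$$\sum_t\langle g_t,\hat x_{t+d_t}-u\rangle=\sum_r\langle\hat g_r,\hat x_r-u\rangle\le\rho .$$

By convexity, $\|x_{v(t)}-\hat x_{t+d_t}\|$ is at most the norm of the increment across some interval $I_t\subset[v(t),v(t+d_t+1)]$. Apply (11) with $h_t=d_t+1$, followed by Cauchy–Schwarz.

**Corollary 4.6(iii).** Fix $\tau$ and a minimizer $u$ of $f$. For $t\le T-\tau+1$, put $t'=t+\tau-1$. The play $x_t$ depends only on $z_1,\dots,z_{t-1}$, and $|F(x_t,z)-F(u,z)|\le\Delta$. Hence

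$$\mathbb E[f(x_t)-f(u)]\le\mathbb E[F(x_{t'},z_{t'})-F(u,z_{t'})]+\mathbb E\|x_{t'}-x_t\|+2\Delta\phi(\tau).$$

The first terms on the right sum to at most $\rho+(\tau-1)\Delta$. The second terms vanish if $\tau=1$. Otherwise, grouping by $t\bmod(\tau-1)$ bounds their sum by $\sqrt{T(\tau-1)b}$. The last $\tau-1$ plays contribute at most $\Delta$ each. Divide by $T$ and apply Jensen's inequality.

**Corollary 4.7.** Theorem 4.5(a) gives $\sum_t\langle A_t,X_{t+d_t+1}-U\rangle\le Dn\delta$. Put $h_t=d_t+1$ and $\xi_t=X_t-X_{t+h_t}$. Duality of the nuclear and spectral norms, applied to horizontal concatenations, gives

$$\sum_t\langle A_t,\xi_t\rangle\le\operatorname{Tr}\Big[\Big(\sum_th_tA_tA_t^\top\Big)^{1/2}\Big]\ \Big\|\sum_th_t^{-1}\xi_t\xi_t^\top\Big\|_{\rm op}^{1/2}.$$

Inequality (12) completes the proof. ∎
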